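# The worst-case Lebesgue constant of adaptively weighted Leja nodes on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial surrogate for Bayesian model calibration can be built on Leja nodes whose weighting function is recomputed after every model evaluation. A tempering parameter $\zeta$ keeps this function within a factor $K$ of the prior, with $K$ of order $1/\zeta$. We determine how much stability this adaptivity can cost for a model with one parameter. For every log-concave prior, the weighted Lebesgue constant in degree $N\ge2$ is at most $N^{C(1+\log K)}$, with $C$ an absolute constant. For the uniform prior and all large $K$ and $N$, suitable weighting functions produce a Lebesgue constant of at least $N^{c\log K}$ within $N$ steps. Without adaptivity the bound is $CN^3$ for every log-concave weight and $O(N^2)$ for the Gaussian weight, for which only subexponential growth was known. For the uniform prior and small $\zeta$, order $\log(1/\zeta)$ derivatives are necessary and sufficient for the calibration algorithm to converge uniformly over bounded sets of two-output models and over likelihoods with gradient bounded by one.

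**Keywords:** Bayesian model calibration, Leja nodes, Lebesgue constant, Weighted interpolation

## 1 Introduction

Sampling a posterior distribution takes many evaluations of the underlying model. If these are expensive, the model is commonly replaced by a surrogate, such as an interpolating polynomial. Weighted Leja nodes [12] suit this purpose, because they are added one at a time and can follow a given density.

Van den Bos, Sanderse, Bierbooms, and van Bussel [3] proposed to let the surrogate choose its own nodes. After each model evaluation their algorithm rebuilds the weighting function from the current surrogate, and it adds a multiple $\zeta$ of the prior for stability. They showed that the posterior converges if the interpolant does. Convergence of the interpolant depends on the Lebesgue constant, which they assessed numerically. They also argued that for any $\zeta>0$ the adaptivity leaves its asymptotic growth unchanged, and they asked how $\zeta$ should be chosen.

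Even for a fixed weight the theory is incomplete. On an interval without weight, Taylor and Totik [14] proved subexponential growth. Andrievskii and Nazarov [1] obtained $O(N^{13/4})$, and Pouchol [13] lowered the exponent to about $1.63$. For the weights $\exp(-|x|^\alpha)$ with $\alpha>1$, the best result we know of is the subexponential bound of Jantsch, Webster, and Zhang [9]. This is too weak for the analysis of sparse collocation with Gaussian parameters [5, 6].

Adaptive nodes maximize the nodal polynomial, weighted with the prior, only up to a factor $K$. For fixed $K$ and without a weight, such sequences are covered by [1, 13, 15]. On an interval, the bounds in [1, 13] have an exponent of order $\log K$ and a constant of size $\exp(C\log^2K)$. The lower bound in [13] is of order $\sqrt N$ for every $K$, so it was unclear whether the exponent has to depend on $K$ at all. If $K$ grows subexponentially with $N$, one obtains the pseudo Leja sequences of Białas-Cież and Calvi [2].

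We show that the worst-case Lebesgue constant within $N$ steps is $N^{\Theta(\log K)}$, for all large $N$ and $K$ and with no relation imposed between the two. The upper bound holds for every log-concave prior on the real line, and the lower bound holds for the uniform prior. The factor $\log K$ is caused by the *changes* of the weighting function: for a fixed weighting function the exponent is at most 3. Adaptivity can therefore change the order of growth, and $\zeta$ determines how smooth the model must be in the worst case.

The upper bounds build on the chain argument of Andrievskii and Nazarov [1], in the probabilistic form given by Pouchol [13]. We add estimates that are uniform over log-concave weights and a separate treatment of clustered nodes. The lower bounds come from a new construction with modified Chebyshev nodes.

Section 2 describes the nodes. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 applies both to the posterior, and Section 6 lists what remains open.

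## 2 Calibration with adaptively weighted Leja nodes

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Any dependence is indicated by a subscript.

The prior $p$ is a log-concave probability density on $\mathbb R$, taken upper semicontinuous, and $\Omega=\{p>0\}$. Examples are the uniform, Gaussian, and Laplace densities, and the Beta and Gamma densities with shape parameters at least one. The model is a continuous function $u:\Omega\to\mathbb R^\nu$. The likelihood of the data $\mathbf z$ is $P(u(x))$, where $P\ge0$ is bounded and continuously differentiable with bounded gradient $P'$. The posterior is $p(x\mid\mathbf z)\propto P(u(x))p(x)$, and we assume that its normalizing constant is positive.

### 2.1 Weighted interpolation

Let $\|f\|_p=\sup_\Omega p|f|$. A log-concave density decays at least exponentially, so this supremum is attained if $f$ is a polynomial. For distinct nodes $x_0,\dots,x_N\in\Omega$ with Lagrange basis polynomials $\ell_j$, the surrogate is $u_N=L_Nu=\sum_ju(x_j)\ell_j$. Replacing $u$ by $u_N$ gives the approximate posterior $p_N(x\mid\mathbf z)$. The Lebesgue inequality reads

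$$
\|u-u_N\|_p\le(1+\Lambda_N)E_N(u),\qquad \Lambda_N=\sup_{x\in\Omega}\sum_{j=0}^N\frac{p(x)}{p(x_j)}|\ell_j(x)|. \tag{1}
$$

Here $E_N(u)$ is the error of best approximation in $\|\cdot\|_p$ by polynomials of degree at most $N$.

A norm without subscript is the supremum norm on $[-1,1]$, and $T_N$ is the Chebyshev polynomial. For $f$ of degree at most $N$ we use Markov's inequality $\|f'\|\le N^2\|f\|$ and the bound $|f(y)|\le T_N(y)\|f\|$ for $y\ge1$.

### 2.2 The adaptive weighting function

Let $\omega_t(x)=\prod_{i<t}(x-x_i)$, with $\omega_0=1$. We consider nodes that satisfy

$$
x_t\in\operatorname*{arg\,max}_{x\in\Omega}\;w_t(x)\,p(x)\,|\omega_t(x)|,\qquad 1\le w_t\le K. \tag{2}
$$

The functions $w_t$ are otherwise arbitrary. The algorithm of [3] is the case

$$
w_0=1,\qquad w_{t+1}=1+\frac{|P'(u_t)|}{\zeta},\qquad K=1+\frac{\|P'\|_\infty}{\zeta}. \tag{3}
$$

Nodes that satisfy (2) also satisfy

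$$
\|\omega_t\|_p\le K\,p(x_t)|\omega_t(x_t)|. \tag{4}
$$

A finite or infinite sequence with property (4) for all $t$ is called a *$K$-Leja sequence*. Conversely, (4) implies (2) with $w_t=K$ at $x_t$ and $w_t=1$ elsewhere. Ordinary weighted Leja nodes have $K=1$.

## 3 Lebesgue constant: upper bounds

In this section $x_0,\dots,x_N$ satisfy (2) and $N\ge1$. We first locate the nodes and then compare the nodal polynomials at different steps.

### 3.1 Location and spacing of the nodes

Let $a$ be a point where $p$ is maximal.

**Lemma 1.** *If $f$ has degree at most $N$ and $y\in\Omega$, then $p(y)|f(y)|\le6^N\sqrt{p(y)/p(a)}\;\|f\|_p$.*

*Proof.* We may assume $y\ne a$. On the segment from $a$ to $(a+y)/2$, log-concavity gives $p\ge\sqrt{p(a)p(y)}$. The affine map that takes these endpoints to $-1$ and $1$ takes $y$ to $3$. Hence $|f(y)|\le T_N(3)\|f\|_p/\sqrt{p(a)p(y)}$, and $T_N(3)\le6^N$. ∎

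Define

$$
M=\lceil4N+2\log K\rceil,\qquad S=\{x:p(x)\ge e^{-M}p(a)\},\qquad \rho=\frac{D}{44M^2},
$$

where $D$ is the length of the compact interval $S$. By Lemma 1 and (4), all nodes lie in $S$. Moreover, every polynomial of degree at most $N$ attains its weighted norm in $S$.

**Lemma 2.** *Any $k+1$ of the nodes, with $k\ge1$, form a set of diameter at least $\rho K^{-1/k}$.*

*Proof.* Let $\delta$ be the diameter and let $x_t$ be the last of these nodes. Choose an endpoint $y$ of $S$ with $|y-x_t|\ge D/2$. For $0\le s\le1$, log-concavity gives

$$
p(x_t+s(y-x_t))\ge e^{-Ms}p(x_t)\ge(1-s)^Mp(x_t).
$$

By (4), the polynomial

$$
f(s)=(1-s)^M\,\frac{\omega_t(x_t+s(y-x_t))}{\omega_t(x_t)}
$$

is therefore bounded by $K$ on $[0,1]$. It has degree at most $2M$, satisfies $f(0)=1$, and has $k$ zeros with $|s|\le2\delta/D$.

Repeated use of Markov's inequality gives $|f^{(i)}(0)|\le(8M^2)^iK$. Thus $|f(s)|\le eK$ for complex $s$ with $|s|\le h=1/(8M^2)$. If $2\delta/D<h$, Jensen's formula gives $(hD/(2\delta))^k\le eK$. Otherwise this inequality is trivial. Hence $\delta\ge DK^{-1/k}/(16eM^2)$. ∎

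### 3.2 Chains of nodes

Let $y_0,\dots,y_n$ be distinct real numbers, with $n\ge1$, and let $d_i=|y_i-y_0|$. A *chain* with $m$ links is a sequence of indices $0=t_0<\dots<t_m=n$. Its *cost* is

$$
Q=\frac1{d_1\cdots d_n}\prod_{k=1}^m\ \prod_{t_{k-1}\le i<t_k}|y_{t_k}-y_i|.
$$

The next lemma is a variant of the key lemma of [1], and its proof uses the two-point strategy of [1, 13]. The cut-off $\delta$ is added so that the points need not be separated.

**Lemma 3.** *Let $K\ge1$, $d_n\le R$, and $0<\delta\le R$. Then there is a chain with*

$$
K^mQ\le4K^2\Big(\frac{2R}\delta\Big)^{1+5\log K}\,\Pi,\qquad\Pi=\prod_{i=1}^{n-1}\Big(1+\frac\delta{d_i}\Big).
$$

*If $d_i\ge\delta$ for $1\le i<n$, the factor $\Pi$ can be omitted.*

*Proof.* Assume $y_0=0$. After replacing $\delta$ by $\min(\delta,d_n)$, we may also assume $\delta\le d_n$.

A chain is described by a walker that starts at $Y_{n-1}=y_n$ and inspects $i=n-1,\dots,1$ in turn. It either stays, so that $Y_{i-1}=Y_i$, or jumps, so that $Y_{i-1}=y_i$. Then $m-1$ is the number of jumps and

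$$
Q=\frac{|Y_0|}{d_n}\prod_{i=1}^{n-1}\Big|1-\frac{Y_i}{y_i}\Big|.
$$

We use a random walker whose law is given by two deterministic numbers $\alpha,\beta\ge0$ with sum $H$. It is at $1/\alpha$ with probability $\alpha/H$ and at $-1/\beta$ with probability $\beta/H$. Initially one of the numbers is $1/d_n$ and the other is zero. Terms with probability zero are omitted below. At every stage $\mathbb E|Y_i|\le2/H$.

Let $i_*$ be the largest index with $|y_{i_*}|<\delta$. Consider $i_*<i<n$ and put $\sigma=1/y_i$. We treat $\sigma>0$, the other case being symmetric.

*If $\sigma\le5\alpha/4$,* the walker stays. Since $\log|1-v|\le-v$ for $0<v\le5/4$,

$$
\mathbb E\log|1-\sigma Y_i|\le-\frac\sigma H+\frac\sigma H=0.
$$

*If $\sigma>5\alpha/4$,* we replace $\alpha$ by $\sigma$, so that $H$ becomes $H'=\sigma+\beta$. To obtain this law, a walker at $-1/\beta$ stays with probability $H/H'$, and in all other cases the walker jumps. The probability of a jump is

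$$
\frac\sigma{H'}\le\frac{5(H'-H)}{H'}\le5\log\frac{H'}H.
$$

Furthermore,

$$
\mathbb E|1-\sigma Y_i|\le\frac{(\sigma-\alpha)+(\sigma+\beta)}H=\frac{2H'}H-1\le\Big(\frac{H'}H\Big)^2.
$$

When $i_*$ is reached, we have $H\le2/\delta$. Put $h=Hd_n$, so that $1\le h\le2R/\delta$. By Jensen's inequality, the factors so far contribute at most $2\log h$ to $\mathbb E\log Q$. The expected number of jumps so far is at most $5\log h$.

If $i_*=0$, the remaining factor $|Y_0|/d_n$ has mean at most $2/h$. Otherwise the walker jumps to $y_{i_*}$ and stays there. The product of the remaining factors is then at most $\Pi(|Y_{i_*}|+\delta)/d_n$, which has mean at most $4\Pi/h$. In both cases

$$
\mathbb E\log(K^mQ)\le(2+5\log h)\log K+\log(4h\Pi),
$$

and $\Pi$ is not needed if $i_*=0$. Some chain does at least as well as this mean. ∎

To connect chains with interpolation, we measure the changes of the weighting function by

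$$
V_N=\sum_{t=0}^{N-1}\log\max\Big(1,\ \sup_\Omega\frac{w_{t+1}}{w_t}\Big).
$$

Fix $j$ and let $x\in S$ maximize $p|\ell_j|$. If $x$ is a node, then $\|\ell_j\|_p/p(x_j)=1$. Otherwise, write $x_{N+1}=x$ and $w_{N+1}=w_N$ for the moment, and put $\mu_t=w_t(x_t)p(x_t)|\omega_t(x_t)|$. For $t<s\le N+1$, the point $x_s$ was a candidate at step $t$, so (2) gives

$$
\mu_s\le\frac{w_s(x_s)}{w_t(x_s)}\,\mu_t\prod_{t\le i<s}|x_s-x_i|.
$$

The prior does not appear as a separate factor in this inequality. On the other hand,

$$
\frac{p(x)|\ell_j(x)|}{p(x_j)}=\frac{w_j(x_j)}{w_N(x)}\cdot\frac{\mu_{N+1}}{\mu_j\prod_{i=j+1}^{N+1}|x_i-x_j|}.
$$

Multiplying the inequalities along any chain for the points $x_j,\dots,x_{N+1}$, we obtain

$$
\frac{\|\ell_j\|_p}{p(x_j)}\le K\min\big(K^m,e^{V_N}\big)\,Q. \tag{5}
$$

### 3.3 Arbitrary weighting functions

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every log-concave prior, every $K\ge1$, and every $N\ge2$, each $K$-Leja sequence satisfies*

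$$
\Lambda_N\le N^{C_0(1+\log K)}.
$$

*Proof.* It suffices to prove a bound of this form for the left-hand side of (5). By Lemma 2, the $k$-th smallest distance from $x_j$ to a later node is at least $\frac12\rho K^{-1/k}$.

First let $\log K\le N^2$. Apply Lemma 3 with $R=D$ and $\delta=\rho/N$. Then

$$
\Pi\le\prod_{k=1}^N\Big(1+\frac2N\Big)K^{1/k}\le e^2K^{1+\log N},
$$

and (5) gives

$$
\frac{\|\ell_j\|_p}{p(x_j)}\le4e^2K^{4+\log N}(88NM^2)^{1+5\log K}.
$$

Since $M\le CN^2$, this has the required form.

If $\log K>N^2$, use the chain with one link. Its cost is

$$
Q=\prod_{i=j+1}^N\frac{|x-x_i|}{|x_j-x_i|}\le(88M^2)^NK^{1+\log N}.
$$

Now $M\le C\log K$ and $N\le\sqrt{\log K}$, so $(88M^2)^N\le K^C$. ∎

### 3.4 Fixed and slowly varying weighting functions

If the weighting function changes little, $K$ disappears from the exponent.

**Theorem 2.** *For every log-concave prior and $N\ge1$, nodes that satisfy (2) have*

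$$
\Lambda_N\le CK^3N^3e^{V_N}.
$$

*In particular, ordinary weighted Leja nodes have $\Lambda_N\le CN^3$. If $p\propto\exp(-|x|^\alpha)$ with $\alpha>1$, they have $\Lambda_N\le C_\alpha N^2$.*

*Proof.* Let $\delta$ be the smallest distance between two nodes. Lemma 3, with its parameter $K$ set to 1, provides a chain with $Q\le8D/\delta$. By (5),

$$
\Lambda_N\le8(N+1)Ke^{V_N}D/\delta.
$$

Lemma 2 gives $D/\delta\le44KM^2\le CK^2N^2$, which proves the first two claims.

For $p\propto\exp(-|x|^\alpha)$ and $K=1$ we have $D=2M^{1/\alpha}$. Polynomials of degree at most $N$ satisfy the Markov–Bernstein inequality $\|(pf)'\|_\infty\le C_\alpha N^{1-1/\alpha}\|f\|_p$; see [10] and [9, Section 4]. The function $p|\omega_t|$ is maximal at $x_t$ and vanishes at the earlier nodes. Hence $\delta\ge c_\alpha N^{1/\alpha-1}$ and $D/\delta\le C_\alpha N$. ∎

The Lebesgue constant is invariant under affine maps, so the last bound covers every Gaussian weight. The exponents 3 and 2 are not optimized, and they can be lowered by inserting the refined chain estimate of [13].

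If the weighting function is recomputed only $J$ times, then $e^{V_N}\le K^J$. For fixed $K$, any schedule with $o(\log N)$ updates thus gives $\Lambda_N\le N^{3+o(1)}$.

### 3.5 Multivariate interpolation

Theorem 2 has two consequences for nonadaptive interpolation in several variables. Write $\Delta_0=L_0$ and $\Delta_i=L_i-L_{i-1}$.

The analysis of sparse collocation in [5] requires a polynomial bound for $\Delta_i$ applied to the Hermite polynomials $H_k$, normalized in $L^2$ of the standard Gaussian measure $\gamma$. For Leja nodes such a bound was supported numerically in [6].

**Corollary 1.** *For Leja nodes with weight $p\propto e^{-x^2/4}$ and all $k\ge1$, we have $\sup_i\|\Delta_iH_k\|_{L^2(\gamma)}\le Ck^{9/4}$.*

*Proof.* The polynomial $f=\Delta_iH_k$ vanishes for $i>k$. For $i\le k$, Cramér's inequality $|H_k(x)|\le Ce^{x^2/4}$ and Theorem 2 give $\|f\|_p\le Ck^2$. By Lemma 1,

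$$
\|f\|_{L^2(\gamma)}^2\le C\|f\|_p^2\int_{\mathbb R}\min\big(1,36^ke^{-x^2/4}\big)\,dx\le C\sqrt k\,\|f\|_p^2.\qquad∎
$$

The multivariate Leja nodes of [3] are defined with the Vandermonde matrix $V$ for a graded monomial order. The node $\mathbf x_t$ is the lexicographically smallest maximizer of $p(\mathbf x)|\det V(\mathbf x_0,\dots,\mathbf x_{t-1},\mathbf x)|$. We use this rule for $t=0$ as well.

**Corollary 2.** *If $p$ is a product of log-concave densities on $\mathbb R^d$, these nodes have $\Lambda_N\le(N+1)^C$, with $C$ independent of $d$ and $p$. The same holds for every nondegenerate Gaussian density if ties are broken suitably.*

*Proof.* We use the product structure of such nodes (compare [8]) and an argument from [4]. Let $(x^i_k)_k$ be the univariate Leja nodes for the $i$-th factor, with ties broken by the smallest point. Let $\omega^i_k$ be their nodal polynomials, and put $\mathbf x_\alpha=(x^1_{\alpha_1},\dots,x^d_{\alpha_d})$.

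The polynomial $\prod_i\omega^i_{\alpha_i}$ has leading monomial $\mathbf x^\alpha$. It vanishes at $\mathbf x_\beta$ whenever $\beta$ precedes $\alpha$, because then $\beta_i<\alpha_i$ for some $i$. By induction it is proportional to the determinant at step $\alpha$, so $\mathbf x_\alpha$ is the next node.

The interpolation operator is therefore $\sum_\alpha\bigotimes_i\Delta_{\alpha_i}$, summed over the first $N+1$ multi-indices. In the weighted norm, $\Delta_0$ has norm one, and by Theorem 2 the norm of $\Delta_k$ is at most $(k+1)^C$. The index set is downward closed, so $\prod_i(\alpha_i+1)\le N+1$. This proves the first claim.

A Gaussian density becomes a product after a triangular affine change of variables. The triangular factor can be chosen so that each monomial changes into a nonzero multiple of itself plus earlier monomials. This preserves the interpolation spaces and multiplies the determinants by constants. ∎

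## 4 Lebesgue constant: lower bounds

In this section the prior is uniform on $[-1,1]$. For a finite set $X$ we write $\omega_X(x)=\prod_{y\in X}(x-y)$, and $Z_n$ is the set of zeros of $T_n$.

The construction inserts about $\log N$ Chebyshev sets, from fine to coarse. In each of them about $\log K$ nodes are moved towards the endpoint $1$. Each set then reduces the nodal polynomial near that endpoint by a power of $K$. These reductions multiply, whereas the losses in (4) do not.

### 4.1 Ordering Chebyshev nodes

Bounding a general polynomial by its values on $Z_n$ costs a factor $\log n$, which is too much when $K$ is fixed. For nodal polynomials this factor can be avoided.

**Lemma 4.** *If $X$ is a proper subset of $Z_n$, then $\|\omega_X\|\le10\max_{Z_n}|\omega_X|$.*

*Proof.* Let $f(\theta)=\omega_X(\cos\theta)/\max_{Z_n}|\omega_X|$ and $h(\theta)=f(\theta)/\cos n\theta$. Then $h$ is a constant divided by $\prod_{y\in Z_n\setminus X}(\cos\theta-y)$, so it has no zeros. Each factor is a product of two sines, so $\log|h|$ is convex between consecutive poles.

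The poles are simple and lie among the points $\theta_j=(j-\frac12)\pi/n$, $j\in\mathbb Z$. The residues $c_j$ satisfy $|c_j|\le1/n$. Moreover,

$$
h'(\theta)=-\sum_{j\in\mathbb Z}\frac{c_j}{(\theta-\theta_j)^2},
$$

because the difference of the two sides is entire and periodic, and tends to zero as $|\operatorname{Im}\theta|\to\infty$.

Let $\theta_j$ be a pole and $\eta=\pi/(2n)$. On the cell $|\theta-\theta_j|\le\eta$, write $h(\theta)=c_j/(\theta-\theta_j)+g(\theta)$. Then

$$
|g'|\le\frac2{n\eta^2}\sum_{k\ge1}\frac1{(2k-1)^2}=n,
$$

so $g$ varies by at most $\pi$ on the cell. As $h$ has no zeros, its values at the two ends of the cell have opposite signs. Their difference is at most $4/\pi+\pi<5$, so both have modulus less than 5. It follows that $|g|<9$ on the cell. Since $|\cos n\theta|\le n|\theta-\theta_j|$, we get $|f|\le1+|g|\le10$ there.

Between the cells of consecutive poles, convexity gives $|f|\le|h|\le5$. ∎

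Consequently, if the current nodes form a subset of $Z_n$, the rest of $Z_n$ can be appended so that (4) holds with $K=10$ at every new step.

### 4.2 Modified Chebyshev nodes

Let $A\ge8$ be an even integer, and let $m\ge1$ and $n\ge Am$ be integers. Put $\phi=\pi m/n$. We call $\theta\in[0,\pi]$ the *angle* of $x=\cos\theta$. Define

$$
\mathcal A=\Big\{\cos\frac{(j-\frac12)\pi}n:1\le j\le m\Big\},\qquad
\mathcal B=\Big\{\cos\frac{(m+j)\pi}{An}:1\le j\le m\Big\}.
$$

So $\mathcal A$ consists of the points of $Z_n$ with angle below $\phi$, and the angles of $\mathcal B$ lie in $(\phi/A,2\phi/A]$. The modified set and its scaled nodal polynomial are

$$
Y=(Z_n\setminus\mathcal A)\cup\mathcal B,\qquad G=2^{n-1}|\omega_Y|=\Big|\frac{T_n\,\omega_{\mathcal B}}{\omega_{\mathcal A}}\Big|.
$$

**Lemma 5.** *The following hold, with an absolute constant $C_1$ that does not depend on $A$.*

1. *If $\theta\le2\phi$, then $G(\cos\theta)\le e^{C_1m}\max(\theta/\phi,1/A)^{2m}$.*
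2. *If $\theta\ge2\phi$, then $G(\cos\theta)\le\exp(C_1m\phi^2/\theta^2)$.*
3. *If $\theta\ge\phi$ and $|\cos n\theta|=1$, then $G(\cos\theta)\ge\exp(-m\phi^2/\theta^2)$.*
4. *The set $Y$ can be ordered as an $e^{C_Am}$-Leja sequence.*

*Proof.* Put $\lambda(\theta)=\max(\theta,\phi)^2$. Let $E$ be a subset of $\mathcal A$ or of $\mathcal B$, and let $h$ be the corresponding spacing of angles, $\pi/n$ or $\pi/(An)$. We claim that

$$
e^{-Cm}\lambda(\theta)^{|E|}\le|\omega_E(\cos\theta)|\le\lambda(\theta)^{|E|}. \tag{6}
$$

The upper bound holds for all $\theta$. The lower bound holds if $\theta$ has distance at least $h/2$ from the angles of $E$, with $C_A$ in place of $C$ if $E\subset\mathcal B$.

Indeed, for $0\le\alpha\le\pi/2$ we have

$$
c|\theta^2-\alpha^2|\le|\cos\theta-\cos\alpha|\le\tfrac12|\theta^2-\alpha^2|.
$$

This gives the upper bound, and the lower bound for $\theta\ge2\phi$. For $\theta\le2\phi$, note that the $i$-th nearest angle of $E$ has distance at least $ih/4$ from $\theta$, and that the same holds for $-\theta$. Hence $|\omega_E(\cos\theta)|\ge c^{|E|}(h^{|E|}|E|!)^2$. Now use $|E|!\ge m^{|E|}e^{-m}$ and $mh\in\{\phi,\phi/A\}$.

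*Part 1.* We have $|T_n/\omega_{\mathcal A}|\le e^{Cm}\phi^{-2m}$. This follows from (6), unless $\theta$ is within $\pi/(2n)$ of the angle of some $y\in\mathcal A$. In that case use $|T_n(x)/(x-y)|\le n^2=\pi^2m^2\phi^{-2}$ and apply (6) to $\mathcal A\setminus\{y\}$. It remains to note that $|\omega_{\mathcal B}|\le\max(\theta,2\phi/A)^{2m}$.

*Parts 2 and 3.* Let $y\in\mathcal A$ and $y'\in\mathcal B$. From $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ we obtain

$$
1-\frac{\pi^2\phi^2}{A^2\theta^2}\le\frac{y'-\cos\theta}{y-\cos\theta}\le\Big(1-\frac{\pi^2\phi^2}{4\theta^2}\Big)^{-1}.
$$

The left inequality holds for $\theta\ge\phi$ and the right one for $\theta\ge2\phi$. In these ranges the left-hand side is at least $\exp(-\phi^2/\theta^2)$ and the right-hand side is at most $\exp(C\phi^2/\theta^2)$. Multiply over $m$ pairs.

*Part 4.* Order $Z_n$ as a 10-Leja sequence, and replace the points of $\mathcal A$ one for one by those of $\mathcal B$. Consider any step. The original sequence has placed $X\cup E$, with $X\cap\mathcal A=\emptyset$ and $E\subset\mathcal A$, and its next node has angle $\theta_*$. The new sequence has placed $X\cup E'$, with $E'\subset\mathcal B$ and $|E'|=|E|$, and its next node has angle $\theta_*'$. Put

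$$
\Phi(\theta)=|\omega_X(\cos\theta)|\,\lambda(\theta)^{|E|}.
$$

All angles of $X$ exceed $\phi$, so $\Phi$ is nonincreasing on $[0,\phi]$. The ratio $\Phi(0)/\Phi(\phi)$ is largest for $X=Z_n\setminus\mathcal A$. Since $|T_n(\cos\phi)|=1$, (6) gives

$$
\frac{\Phi(0)}{\Phi(\phi)}\le\Big|\frac{\omega_{\mathcal A}(\cos\phi)}{\omega_{\mathcal A}(1)}\Big|\le e^{Cm}.
$$

Either $\theta_*=\theta_*'$ or both angles lie in $[0,\phi]$, so $\Phi(\theta_*)\le e^{Cm}\Phi(\theta_*')$. The supremum of $\Phi$ is attained in $\{0\}\cup[\phi,\pi]$, where the lower bound in (6) applies to $E$. It also applies to $E'$ at $\theta_*'$. Therefore

$$
\|\omega_{X\cup E'}\|\le\sup\Phi\le e^{Cm}\|\omega_{X\cup E}\|\le10e^{Cm}\Phi(\theta_*)\le e^{C_Am}|\omega_{X\cup E'}(\cos\theta_*')|.\qquad∎
$$

From now on $A$ is a fixed even integer with $A\ge8$ and $2\log A\ge C_1+1$, so that $C_A$ is an absolute constant.

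### 4.3 Finite sequences

**Theorem 3.** *Let the prior be uniform, and let $K$ and $N$ exceed suitable absolute constants. Then there is a $K$-Leja sequence $x_0,\dots,x_n$ with $n\le N$ and*

$$
\Lambda_n\ge\max_j|\ell_j(-1)|\ge N^{c\log K}.
$$

*Proof.* **The case $\log K\le\sqrt N$.** Let $m=\lfloor C_2^{-1}\log K\rfloor$, with $C_2\ge1$ chosen below. Let $L$ be the largest integer with $2mA^L\le N$. Then $L\ge c\log N$. For $k=1,\dots,L$ put $n_k=mA^{L+1-k}$, and let $\phi_k$, $Y_k$, and $G_k$ be the objects of Section 4.2 for $n=n_k$. Note that $\phi_{k+1}=A\phi_k$.

The sequence consists of $Y_1,\dots,Y_L$ in turn, each ordered as in Lemma 5. It has at most $N$ nodes. Put $F_k=G_1\cdots G_k$ and $F_0=1$.

We first bound $F_k$ from above. Fix an angle $\theta$. By Lemma 5, the factors with $\theta/\phi_i\ge2$ have product at most $e^{Cm}$. At most two factors have $1/A<\theta/\phi_i<2$, and each is at most $e^{Cm}$. By the choice of $A$, each factor with $\theta/\phi_i\le1/A$ is at most $e^{-m}$. Hence

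$$
\|F_k\|\le e^{Cm},\qquad F_L\le e^{Cm-mL}\ \text{ on }I=[\cos(2\phi_1/A),1]. \tag{7}
$$

For $k\ge2$, the angles of $Y_k$ exceed $\phi_{k-1}$. They are also integer multiples of $\pi/n_{k-1}$, because $A$ is even. So $|T_{n_i}|=1$ on $Y_k$ for all $i<k$, and part 3 of Lemma 5 gives $F_{k-1}\ge e^{-2m}$ on $Y_k$. In particular, the nodes are distinct.

If $y\in Y_k$ is placed directly after the subset $X$ of $Y_k$, then

$$
\|F_{k-1}\omega_X\|\le e^{Cm}\|\omega_X\|\le e^{C_2m}F_{k-1}(y)|\omega_X(y)|
$$

for an absolute constant $C_2$. With this choice of $C_2$, the sequence is $K$-Leja.

Let $\omega$ be the nodal polynomial of the whole sequence, scaled so that $|\omega|=F_L$. Part 3 of Lemma 5 gives $|\omega(-1)|\ge e^{-2m}$. The interval $I$ contains a node $x_j$ and has length at least $cN^{-2}$. By (7) and Markov's inequality on $I$,

$$
|\ell_j(-1)|=\frac{|\omega(-1)|}{(1+x_j)|\omega'(x_j)|}\ge cN^{-4}e^{m(L-C)}.
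$$

For large $K$ and $N$ this is at least $N^{c\log K}$.

**The case $\log K>\sqrt N$.** Let $n=\lfloor N^{1/4}\rfloor$, so that $n^2\le\log K$. Take $x_0=0$ and $x_k=K^{-1/(2k)}$ for $1\le k\le n$. Then $x_{k-1}\le e^{-1/2}x_k$, and therefore

$$
|\omega_k(x_k)|\ge(x_k/3)^k=3^{-k}K^{-1/2}.
$$

Since $\|\omega_k\|\le2^k$ and $6^n\le K^{1/2}$, the sequence is $K$-Leja. Finally,

$$
|\ell_0(-1)|\ge\prod_{k=1}^nx_k^{-1}\ge K^{(\log N)/8}.\qquad∎
$$

The argument in [3, Section 3.2] aims to represent adaptive nodes as Leja nodes for a single weighting function within a factor $K$ of the prior. Theorems 2 and 3 show that no such representation exists in general, since it would imply $\Lambda_N\le CK^3N^3$.

### 4.4 Infinite sequences

To repeat the construction, we append it to a complete Chebyshev set. The sets $Z_{3^i}$ are nested, and their union $Z_\infty$ is dense in $[-1,1]$. We also need a consequence of Markov's inequality. If $f$ has degree at most $N$ and a root $y\in[-1,1]$, then $\|f/(x-y)\|\le N^2\|f\|$, so

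$$
\Big\|\frac{x-y'}{x-y}\,f\Big\|\le(1+N^2|y-y'|)\,\|f\|. \tag{8}
$$

**Lemma 6.** *Let $K$ and $b$ exceed suitable absolute constants, with $b$ a power of 3, and let $\{x_0,\dots,x_{b-1}\}=Z_b$. Then there are nodes $x_b,\dots,x_N\in Z_\infty$, with $N\le2b$ and at distance at least $1/b$ from $\pm1$, such that (4) holds for $b\le t\le N$ and $\max_j\|\ell_j\|\ge b^{c\log K}$.*

*Proof.* Take the sequence of Theorem 3 for the parameters $N_1=\lfloor b^{1/4}\rfloor$ and $K/4$. We move its nodes to points of $Z_\infty$ where $|T_b|\ge1/2$.

In the first case of that proof, the angles are distinct multiples of $\pi/(An_1)$ in $(0,\pi)$. So the nodes have distance at least $cN_1^{-2}$ from each other and from $\pm1$. Move each node by at most $\pi/b$ to a point of $Z_{3b}\setminus Z_b$. There $|T_b|=\sqrt3/2$, because $T_{3b}=4T_b^3-3T_b$. The products of distances in (4) and in $\ell_j(-1)$ change by a factor $1+O(N_1^3/b)$. By (8), so do the norms of the nodal polynomials.

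In the second case the nodes lie in $[0,e^{-n/2}]$, and $e^{-n/2}\le1/(4b^2)$ for large $b$. Translate them by the smallest positive extremal point of $T_b$. The estimates in the proof remain valid, and $|T_b|\ge3/4$ at the nodes by Markov's inequality. An arbitrarily small perturbation moves them into $Z_\infty$.

In both cases we obtain a $(K/2)$-Leja sequence, at distance at least $1/b$ from $\pm1$, with $|\ell_j(-1)|\ge b^{c\log K}$ for some $j$. Appending it to $Z_b$ multiplies its nodal polynomials by a multiple of $T_b$, which costs at most a factor 2 in (4). Its Lagrange polynomial $\ell_j$ is multiplied by $T_b/T_b(x_j)$, which has modulus at least one at $-1$. ∎

We now allow $K$ to grow, which corresponds to a decreasing tempering parameter. Let $(K_t)$ be nondecreasing. An infinite sequence is called *admissible* if it satisfies (4) with $K=K_t$ at step $t$.

**Theorem 4.** *Let the prior be uniform, and let all $K_t$ exceed a suitable absolute constant.*

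1. *If $K_t=K$ for all $t$, some admissible sequence has $\Lambda_N\ge N^{c\log K}$ for infinitely many $N$.*
2. *All admissible sequences have polynomially bounded Lebesgue constants if and only if $(K_t)$ is bounded.*
3. *All admissible sequences have $\Lambda_N^{1/N}\to1$ if and only if $\log K_N=o(N/\log N)$.*

*Proof.* The conditions in parts 2 and 3 are sufficient by Theorem 1.

For the other claims, let $B$ be any infinite set of powers of 3. Suppose that finitely many nodes in $Z_\infty$ have been placed. Choose a large $b\in B$ such that $Z_b$ contains them, and complete them to $Z_b$ by Lemma 4. Then append the nodes of Lemma 6 with $K=K_b$, and repeat. The result is admissible. For infinitely many $b\in B$ it has

$$
\log\Lambda_N\ge c\log K_b\,\log b\quad\text{for some }N\in[b,2b].
$$

This proves part 1 and the necessity in part 2. If the condition in part 3 fails, then by monotonicity there is an $\varepsilon>0$ such that $\log K_b\log b\ge\varepsilon b$ for infinitely many powers of 3. Take these as $B$. ∎

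With $\log K_N$ of order $N/\sqrt{\log N}$, the same construction gives a pseudo Leja sequence whose Lebesgue constants exceed every exponential bound. Such a sequence nevertheless yields convergent interpolants for all analytic functions [2].

## 5 Convergence of the posterior

We return to the algorithm (2)–(3), with a fixed $\zeta>0$.

### 5.1 The general case

The passage from the interpolant to the posterior follows [3, Theorem 1]. Theorem 1 supplies the convergence of the interpolant, which is assumed there.

**Theorem 5.** *Let the prior be log-concave and let $K=1+\|P'\|_\infty/\zeta$. If $\varepsilon_N=N^{C_0(1+\log K)}E_N(u)$ tends to zero, then*

$$
\|u-u_N\|_p\le2\varepsilon_N\quad(N\ge2),\qquad\|p_N(\cdot\mid\mathbf z)-p(\cdot\mid\mathbf z)\|_\infty=O\big(\varepsilon_N\log(1/\varepsilon_N)\big).
$$

*The logarithm can be omitted if $\Omega$ is bounded.*

*Proof.* The first bound follows from (1) and Theorem 1. It implies

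$$
|P(u_N)-P(u)|\,p\le\min\big(2\|P'\|_\infty\varepsilon_N,\ \|P\|_\infty\,p\big).
$$

As $p$ decays exponentially, the right-hand side has integral $O(\varepsilon_N\log(1/\varepsilon_N))$, or $O(\varepsilon_N)$ if $\Omega$ is bounded. This bounds the error in the normalizing constant, and the claim follows. ∎

For bounded $\Omega$ and $u\in C^r(\overline\Omega)$, Jackson's theorem gives $E_N(u)=O(N^{-r})$. For a Gaussian prior and a model with $r$ bounded continuous derivatives, $E_N(u)=O(N^{-r/2})$ [7, 11]. In both cases the algorithm converges once $r$ exceeds a multiple of $1+\log K$. If the smoothness assumption holds for all $r$, it converges faster than any power of $N$, for every $\zeta>0$.

### 5.2 The required smoothness

Let the prior be uniform on $[-1,1]$, and start the algorithm at $x_0=-1$, as in [3]. For an integer $r\ge1$, put $\|u\|_{C^r}=\max_{k\le r}\|u^{(k)}\|$. We measure the worst-case error of the unnormalized posterior by

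$$
e_N(r,\zeta)=\sup\|P(u_N)-P(u)\|.
$$

The supremum is taken over all models $u:[-1,1]\to\mathbb R^2$ with $\|u\|_{C^r}\le2$ and all bounded positive $P\in C^\infty(\mathbb R^2)$ with $\|P'\|_\infty\le1$.

**Theorem 6.** *Let $\zeta$ be smaller than a suitable absolute constant. If $r\ge C\log(1/\zeta)$, then $e_N(r,\zeta)\to0$. If $r\le c\log(1/\zeta)$, then $\limsup_Ne_N(r,\zeta)\ge1/2$.*

*Proof.* The first claim follows from (1), Theorem 1, and Jackson's theorem. For the second we construct the nodes, the model, and the likelihood in turn. Let $K=1/(4\zeta)$ and let $b$ be a large power of 3.

*The nodes.* Order $Z_b$ as a 10-Leja sequence that starts with its smallest and its largest point. Append the nodes of Lemma 6 with parameter $K/C$. Then move the first two nodes to $-1$ and $1$. They move by $O(b^{-2})$, while all other nodes are at distance at least $cb^{-2}$ from them and $N\le2b$. By (8), the quantities in (4) and the norms $\|\ell_j\|$ for $j\ge b$ change by bounded factors. For a suitable $C$ we obtain a $K$-Leja sequence with $x_0=-1$, $x_1=1$, and $\|\ell_j\|\ge N^{c\log K}$ for some $j$.

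*The model.* By Lemma 2 the nodes have mutual distances at least $c_\zeta N^{-2}$. So there is a smooth $f$ with $L_Nf=\ell_j$ and $\|f\|_{C^r}\le C_{r,\zeta}N^{2r}$. Let $v=N^{-2r-1}f$ and $u(x)=(x,v(x))$. If $r\le c\log(1/\zeta)$ and $b$ is large, then $\|v\|_{C^r}<1$ and $\|v_N\|>N$, where $v_t=L_tv$.

After an arbitrarily small perturbation of $v$, we also have

$$
v_s(x_{t+1})\ne v_t(x_{t+1})\qquad(1\le s,t<N,\ s\ne t).
$$

Indeed, each of these finitely many differences is a nonzero linear functional of $v$, as the choice $v=\omega_{\min(s,t)+1}$ shows.

*The likelihood.* Choose a smooth positive $P_0(y)$ within $1/10$ of $e^{-\zeta^2y^2/2}$, with $|P_0'|\le\zeta$, that is constant near each value $v_t(x_{t+1})$. For $1\le t<N$, choose a smooth function $\psi_t$ with values in $[0,1]$ that equals one only at $x_{t+1}$. Put

$$
g_t=\psi_t\Big(\frac{3\|\omega_{t+1}\|}{|\omega_{t+1}|}-1\Big).
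$$

Take the supports of the $\psi_t$ disjoint and so small that the following hold on $\operatorname{supp}\psi_t$: we have $g_t\le3K$, we have $v_s\ne v_t$ for all $s\neq t$, and $P_0$ is constant near $v_t(x)$. Let $\chi$ be smooth and compactly supported, with $\chi(0)=0$, $\chi'(0)=1$, and $|\chi'|\le1$. Define

$$
P(x,y)=P_0(y)+\eta\zeta\sum_{t=1}^{N-1}\frac{g_t(x)}{\sqrt{1+v_t'(x)^2}}\;\chi\Big(\frac{y-v_t(x)}\eta\Big).
$$

For small $\eta>0$ this function is positive. The terms of the sum have disjoint supports, on which $P_0'=0$. Hence $\|P'\|_\infty\le\max(\zeta,3K\zeta+O(\eta))\le1$. Moreover, the support of the $t$-th term does not meet the graph of $v_s$ for $s\neq t$.

We check that the algorithm produces the given nodes. As $u_0$ is constant, it first chooses $x_1=1$. Suppose that it has chosen $x_0,\dots,x_t$ with $1\le t<N$, so that $u_t=(x,v_t)$. Then (3) gives $w_{t+1}=1+g_t$ on $\operatorname{supp}\psi_t$ and $w_{t+1}\le2$ elsewhere. On that support,

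$$
w_{t+1}|\omega_{t+1}|=(1-\psi_t)|\omega_{t+1}|+3\psi_t\|\omega_{t+1}\|.
$$

So $x_{t+1}$ is the unique maximizer in (2).

Finally, take a point where $|v_N|>N$. If $b$ is large and $\eta$ is small, then $P(u_N)\le1/5$ and $P(u)\ge4/5$ at this point. ∎

The proof also shows that the exponent in Theorem 1 has the right order for nodes produced by the algorithm itself. The model and the likelihood in it depend on $N$, so Theorem 6 concerns uniform guarantees and does not exhibit one pair for which the algorithm diverges.

### 5.3 Postponed adaptation

Suppose that the algorithm uses $w_t=1$ for $t\le N_0$ and follows (3) afterwards. If $N_0$ is large enough, the required smoothness no longer depends on $\zeta$.

**Theorem 7.** *Let the prior be uniform on $[-1,1]$, let $P'$ be Lipschitz continuous with constant $B$, and let $u\in C^5$. Let $\zeta>0$ and $K=1+\|P'\|_\infty/\zeta$. If $N_0\ge C(1+BK^4\|u\|_{C^5}/\zeta)$, then*

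$$
\Lambda_N\le CK^4N^3\qquad\text{for all }N\ge1.
$$

*In particular, the posterior converges uniformly, with error $O(N^3E_N(u))$.*

*Proof.* The first change of the weighting function contributes at most $\log K$ to $V_N$. For $t>N_0$ we have $w_{t+1}/w_t\le1+B\|u_t-u_{t-1}\|/\zeta$.

We show by induction that $V_N\le1+\log K$. This holds for $N\le N_0+1$. Suppose that it holds up to some $N\ge N_0+1$. Then (1), Theorem 2, and Jackson's theorem give $\|u_t-u\|\le CK^4t^{-2}\|u\|_{C^5}$ for $N_0\le t\le N$. Therefore

$$
V_{N+1}\le\log K+\frac B\zeta\sum_{t=N_0+1}^N\|u_t-u_{t-1}\|\le\log K+\frac{CBK^4\|u\|_{C^5}}{\zeta N_0}\le\log K+1.
$$

Theorem 2 now gives the bound on $\Lambda_N$, and the posterior is treated as in Theorem 5. ∎

## 6 Conclusion

For one parameter and any log-concave prior, adaptively weighted Leja nodes with fixed $\zeta>0$ have polynomially bounded Lebesgue constants. The exponent is at most of order $1+\log K$, and for the uniform prior and large $K$ this order is attained in the worst case. The dependence on $K$ disappears from the exponent if the weighting function is fixed or rarely updated. Under the assumptions of Theorem 7, it also disappears if adaptation is postponed.

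### 6.1 Future work

Three questions remain open. Firstly, we do not know whether the algorithm can diverge for one fixed Gaussian likelihood and one fixed model with order $\log(1/\zeta)$ derivatives. Secondly, the linear growth observed for fixed weights in [3, 9] is not proved here. Thirdly, our multivariate results concern nonadaptive nodes with product or Gaussian weights. Adaptive weights in several variables destroy the product structure and need a different argument.
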